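# Minimax Accuracy of Local Estimators at Jumps of a Given Minimal Height

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately a regression function can be estimated from a window of $n$ observations which meets discontinuities. A fraction of at least $\alpha>\frac12$ of the window lies at the wanted level. The other points have unknown positions and arbitrary levels, above or below, at distance at least $d$. The numbers $\alpha$ and $d$ are fixed and the error distribution is known. For standard normal errors the minimax error is asymptotically equal to $4d\,\frac{1-\alpha}{\alpha}\exp(-d\sqrt{\log n})$. For a class of errors whose characteristic function decays like $|u|^\beta e^{-s|u|}$, $\beta\ge0$, its exact order is $(n(\log n)^{2\beta})^{-\gamma}$ with $\gamma=\frac1\pi\arccos(1/\cosh\frac{\pi d}{2s})$. This class contains the Cauchy and the logistic distribution.

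**Key words** Nonparametric Regression, Discontinuous Functions, Minimax Estimation, Deconvolution, Entire Functions.

## 1 Introduction

We consider the estimation of a discontinuous function $\mu$ at a point $t_0$ from the observations in a window around $t_0$. If the window meets a jump, a good local estimator should reproduce the level of the majority of the window. Müller (2002) derived the asymptotic distribution of asymptotically linear estimators in this situation and pointed out that they are seldom consistent. The least trimmed squares estimator can be consistent, but for this she needs errors with compact support and a sufficiently high jump. Likewise, the corner preservation proved by Hillebrand and Müller (2007) for the smoother of Chu et al. (1998) requires errors whose support is shorter than the jump. Limits of the median filter at edges were shown by Arias-Castro and Donoho (2009).

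With bounded errors, a high jump separates the observations of the two sides completely. With normal or Cauchy errors no height does this. So what is a guaranteed jump height $d$ worth when the errors are unbounded?

Without such a guarantee the problem is known as location estimation under mean-shift contamination. For normal errors and a fixed minority fraction, Kotekal and Gao (2024) found the minimax rate $(\log n)^{-1/2}$. Carpentier et al. (2021) treat shifts of known sign. Diakonikolas et al. (2026) determine the necessary sample size for general errors, under spectral conditions and up to a polynomial gap. These results impose no lower bound on the shifts, and we know of no earlier determination of the minimax error for $d>0$.

Here we answer the question for a known error distribution and for windows in which nothing but the distance $d$ is assumed about the minority. For normal errors we obtain the minimax error with its exact constant. It decreases faster than every power of $1/\log n$, but more slowly than every power of $1/n$. For Cauchy, logistic and related errors we obtain the exact order. It is polynomial up to a logarithmic factor, and the exponent depends continuously on $d$.

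Several tools are classical. We use deconvolution kernels (Stefanski and Carroll 1990) and Le Cam's two-point method. Our weight functions are relatives of the function $\cosh(\tau\sqrt{d^2-x^2})$ of van der Maas (1954) and of the extremal functions of Bernstein and Akhiezer (see Akhiezer 1956). The least favorable windows come from residue expansions, as in the interpolation formulas for functions of exponential type (Boas 1954). Exact constants due to a dominating bias occur in density deconvolution (Butucea and Tsybakov 2008). Polynomial rates in other mixture problems were derived from complex analysis by Polyanskiy and Wu (2019).

## 2 The model and the estimators

Let $t_1,\dots,t_n$ be the design points of the window and $\mu_i=\mu(t_i)$. We observe $Y_i=\mu_i+Z_i$, where $Z_1,\dots,Z_n$ are independent with distribution $P$, density $f$ and characteristic function $\varphi(u)=\mathrm E\,e^{iuZ_1}$. We call $(\mu_1,\dots,\mu_n)$ a *window with level* $\theta$ if there is a set $I$ of at least $\alpha n$ indices such that

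$$|\mu_i-\theta|\le \frac{L}{\sqrt n}\ \text{ for } i\in I,\qquad |\mu_i-\theta|\ge d\ \text{ for } i\notin I. \tag{1}$$

The constant $L$ allows for the slope of $\mu$. For suitable $L$ and large $n$, the windows of Müller (2002) satisfy (1) whenever the jump is higher than $d$. In contrast to her model, the minority may occupy any number of levels, as happens at junctions or next to a textured region of an image.

We write $\sup\Pr$ for the supremum of a probability over all $\theta\in\mathbb R$ and all windows with level $\theta$. The *minimax error* is

$$R_n=\inf\Big\{r>0:\ \text{some estimator satisfies }\ \sup\Pr(|\hat\theta-\theta|>r)\le\tfrac14\Big\}.$$

To define our estimators, suppose that $\varphi$ is integrable and has no zeros. Let $k$ be a real, continuous and integrable function whose Fourier transform $\hat k(u)=\int e^{-iux}k(x)\,dx$ satisfies $\hat k/\varphi\in L^2$. Define $\rho_k\in L^2$ by $\hat\rho_k=\hat k/\varphi$, choosing the continuous version if there is one. By Parseval's formula, $\mathrm E\,\rho_k(x+Z_1)=k(x)$. Hence

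$$\hat M_k(t)=\frac1n\sum_{i=1}^n\rho_k(Y_i-t)\quad\text{has expectation}\quad M_k(t)=\frac1n\sum_{i=1}^nk(\mu_i-t),$$

and

$$\operatorname{var}\hat M_k(t)\le \|f\|_\infty\|\rho_k\|_2^2/n. \tag{2}$$

The estimator has two steps. For a tuning constant $A$ set $k_0(x)=(\sin(Ax)/(Ax))^2$. Let $\tilde\theta$ be the smallest maximizer of $\hat M_{k_0}$ on the grid $A^{-2}\mathbb Z$. Then, for a weight function $k$ and $k^*(x)=xk(x)$, put

$$\hat\theta_n=\tilde\theta+\frac{\hat M_{k^*}(\tilde\theta)}{\hat M_k(\tilde\theta)}. \tag{3}$$

If one of these expressions is undefined we set $\hat\theta_n=0$. Thus $\hat\theta_n$ estimates a weighted mean of the unobserved levels $\mu_i$. Like the median and the other local estimators with rectangular kernel, it is a symmetric function of the observations. The choices of $A$ and $k$ are given in Section 4. They depend on $n$, $d$ and $P$, but not on $\alpha$ or $L$.

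## 3 Asymptotic behavior

We use the following assumptions.

A) The numbers $\alpha\in(\frac12,1)$, $d>0$ and $L\ge0$ are fixed, and $P$ is known.

B) $P$ is the normal distribution with expectation zero and variance $\sigma^2$.

C) The function $\varphi$ is Lipschitz continuous, and there are $s>0$, $\beta\ge0$ and $K>0$ such that for almost all $u$

$$K^{-1}(1+|u|)^\beta e^{-s|u|}\le|\varphi(u)|,\qquad |\varphi(u)|+|\varphi'(u)|\le K(1+|u|)^\beta e^{-s|u|}.$$

Assumption C) holds for the standard Cauchy distribution ($s=1$, $\beta=0$) and the standard logistic distribution ($s=\pi$, $\beta=1$). It also holds for Student's distribution with $m\ge1$ degrees of freedom ($s=\sqrt m$, $\beta=(m-1)/2$). Symmetry is not required.

**Theorem 1** *Let Assumptions A) and B) be satisfied and set*

$$r_n=4d\,\frac{1-\alpha}{\alpha}\,\exp\Big(-\frac d\sigma\sqrt{\log n}\Big).$$

*Then $R_n/r_n\to1$. More precisely, there is an estimator of the form (3) such that, for every $\epsilon\in(0,1)$,*

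$$\sup\Pr\big(|\hat\theta_n-\theta|>(1+\epsilon)r_n\big)\longrightarrow0,$$

*whereas every sequence of estimators $T_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup\Pr\big(|T_n-\theta|\ge(1-\epsilon)r_n\big)\ge\tfrac12 .$$

**Theorem 2** *Let Assumptions A) and C) be satisfied and set*

$$\gamma=\frac1\pi\arccos\frac1{\cosh(\pi d/(2s))},\qquad r_n=\big(n(\log n)^{2\beta}\big)^{-\gamma}.$$

*Then there are constants $0<c<C<\infty$ with $c\,r_n\le R_n\le C\,r_n$ for all large $n$. The upper bound is attained by an estimator of the form (3).*

The exponent $\gamma$ increases from $0$ to $\frac12$ as $d$ goes from $0$ to $\infty$. Hence no finite jump height restores the rate $n^{-1/2}$. For standard Cauchy errors we have $\gamma\approx0.37$ for $d=1$ and $\gamma\approx0.47$ for $d=2$. So in the limit a guaranteed height is worth much more under Cauchy errors than under normal errors.

The exponent has a geometric meaning. Under C) the density extends holomorphically to the strip $|\operatorname{Im}z|<s$. The number $2\gamma$ is the probability that a planar Brownian motion started at $0$ leaves this strip before it hits the real rays $|x|\ge d$, which are the admissible minority levels.

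The weight function in (3) changes with $n$, and a fixed score function cannot replace it even at a single jump. Let $\psi$ be bounded and $g(c)=\mathrm E\,\psi(c+Z_1)$. At a jump of height $c$ with majority fraction $\alpha$, the true level solves the limiting M-equation only if $\alpha g(0)+(1-\alpha)g(c)=0$. Under B) or C), Plancherel's theorem shows that $\int|f(x+iy)|\,dx$ is bounded for small $|y|$, so $g$ is real analytic. Unless $g$ is constant, the equation therefore holds only for isolated heights.

The lower bounds hold already for $L=0$. For symmetric estimators they hold even if $\mu$ is known to be nondecreasing, since sorting the window does not change the distribution of such an estimator. They do use many minority levels, on both sides of $\theta$. We make no claim of optimality for windows with only one minority level, for jumps in one direction only, or for estimators which exploit a known shape of the majority region.

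## 4 Proof of the theorems

Throughout, $n$ is large, and $c$ and $C$ denote positive constants which do not depend on $n$, $\theta$ or the window. All order symbols are uniform in $\theta$ and the window. Under B) we rescale so that $\sigma=1$. We set

$$\ell=\sqrt{\log n},\qquad A=\frac{\ell}{4}\ \text{ under B)},\qquad A=\frac{\log n}{8s}\ \text{ under C)},\qquad \eta=A^{-3/2},$$

and $\alpha_n=|I|/n\ge\alpha$.

**Lemma 1** *Under A) and either B) or C), there is $C_0$ such that $|\tilde\theta-\theta|\le C_0A^{-2}$ with probability tending to one.*

*Proof* The function $\hat k_0$ is nonnegative, vanishes outside $[-2A,2A]$ and has integral $2\pi$. On this interval $|\varphi|\ge cn^{-1/4}$. We have

$$\hat M_{k_0}(t)-M_{k_0}(t)=\frac1{2\pi}\int e^{-iut}\,\frac{\hat k_0(u)}{\varphi(u)}\,\frac1n\sum_{j=1}^n\big(e^{iuY_j}-\mathrm Ee^{iuY_j}\big)\,du ,$$

so that $\mathrm E\sup_t|\hat M_{k_0}(t)-M_{k_0}(t)|\le Cn^{-1/4}$. With probability tending to one this supremum is therefore at most $A^{-2}$. We argue on this event, using

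$$1-A^2x^2\le k_0(x)\le1-c\min(1,A^2x^2),\qquad 0\le k_0(x)\le(Ax)^{-2}.$$

At the grid point nearest to $\theta$ we have $M_{k_0}\ge\alpha_n-CA^{-2}$. Since $\hat M_{k_0}$ vanishes at infinity, $\tilde\theta$ exists, and $M_{k_0}(\tilde\theta)\ge\alpha_n-CA^{-2}$.

If $|t-\theta|\ge d/2$, then $M_{k_0}(t)\le1-\alpha_n+CA^{-2}$. As $\alpha>\frac12$, such a $t$ cannot be $\tilde\theta$. If $|t-\theta|<d/2$, then

$$M_{k_0}(t)\le\alpha_n-c\min\Big(1,\ A^2\big(|t-\theta|-L/\sqrt n\big)_+^2\Big)+CA^{-2}.$$

Taking $t=\tilde\theta$ gives the assertion. □

**Lemma 2** *Assume A) and either B) or C). Let $H_n\to\infty$, $H_n=o(\sqrt n)$ and $B_n=O(1)$. Suppose that the weight functions $k$ satisfy*

*a) $|k^*(x)|\le1+o(1)$ uniformly for $|x|\ge d-\eta$,*

*b) $k(x)\ge(1+o(1))H_n$ uniformly for $|x|\le\eta$,*

*c) $\|\rho_k\|_2+\|\rho_{k^*}\|_2\le B_n\sqrt n$.*

*Then*

$$H_n\,|\hat\theta_n-\theta|\le\frac{1-\alpha}{\alpha}+o_P(1)+O_P(B_n).$$

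*Proof* Only boundedly many grid points lie within $C_0A^{-2}$ of $\theta$. Hence Lemma 1, (2) and c) show that $\hat M_k-M_k$ and $\hat M_{k^*}-M_{k^*}$ are $O_P(B_n)$ at $t=\tilde\theta$. On the event of Lemma 1 we obtain

$$\hat\theta_n-\theta=\frac{\frac1n\sum_i(\mu_i-\theta)\,k(\mu_i-\tilde\theta)+O_P(B_n)}{\frac1n\sum_ik(\mu_i-\tilde\theta)+O_P(B_n)} .$$

For $i\in I$ we have $|\mu_i-\tilde\theta|\le\eta$. So the terms of $D=\frac1n\sum_{i\in I}k(\mu_i-\tilde\theta)$ are positive, and $D\ge(1+o(1))\alpha H_n$. These indices contribute at most $DL/\sqrt n$ in modulus to the numerator.

For $i\notin I$ we have $|\mu_i-\tilde\theta|\ge d-\eta$ and $|\mu_i-\theta|/|\mu_i-\tilde\theta|=1+o(1)$. By a), these indices contribute at most $1-\alpha+o(1)$ in modulus to the numerator and $O(1)$ to the denominator.

Thus the denominator is $D(1+o_P(1))$. Since $H_nL/\sqrt n\to0$, the assertion follows. □

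Below, $\delta_x$ is the unit mass at $x$. A signed measure is called odd if reflection at $0$ changes its sign.

**Lemma 3** *Assume A) and either B) or C), and fix $0<V<2(1-\alpha)/\alpha$. Let $0<\Delta\le1$ and $\nu=\delta_\Delta-\delta_{-\Delta}+\nu_1$, where $\nu_1$ is an odd signed measure on $\{|x|\ge d+\Delta\}$ with total variation $\|\nu_1\|\le V$. Then every estimator satisfies*

$$\sup\Pr(|T_n-\theta|\ge\Delta)\ \ge\ \frac12-C_V\Big(n\int(1+v^2)(\nu*f)(v)^2\,dv\Big)^{1/2}-o(1),$$

*where $C_V$ and the term $o(1)$ do not depend on $\Delta$, $\nu$ or $T_n$.*

*Proof* Choose $a\in(\alpha,1)$ with $r_0=1-a-aV/2>0$. Let $Q$ be the distribution with density $(d+1)/(2x^2)$ on $|x|\ge d+1$. The positive and negative parts $\nu_1^\pm$ have equal mass. Hence

$$\Lambda_\pm=a\,\delta_{\pm\Delta}+a\,\nu_1^\pm+rQ,\qquad r=1-a-a\|\nu_1\|/2\ge r_0,$$

are probability measures, and $\Lambda_+-\Lambda_-=a\nu$.

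The density $f$ is bounded and real analytic, so $Q*f$ is continuous and positive. The tails of $Q$ then give $(Q*f)(v)\ge c/(1+v^2)$. Therefore the densities $p_\pm=\Lambda_\pm*f$ satisfy

$$\chi^2:=\int\frac{(p_+-p_-)^2}{p_-}\le C\int(1+v^2)(\nu*f)(v)^2\,dv .$$

By Pinsker's inequality, their $n$-fold products have total variation distance at most $(n\chi^2/2)^{1/2}$.

Draw $\mu_1,\dots,\mu_n$ independently from $\Lambda_\pm$. Then the $Y_i$ are independent with density $p_\pm$. Since $a>\alpha$, the $\mu_i$ form a window with level $\pm\Delta$ with probability tending to one, even for $L=0$. The events $|T_n-\Delta|<\Delta$ and $|T_n+\Delta|<\Delta$ are disjoint. So one of the two error probabilities is at least $\frac12-\frac12(n\chi^2/2)^{1/2}$, which proves the lemma. □

In both theorems we construct $\nu$ in the same way. Let $S$ be even, real on the real line and holomorphic near the strip $|\operatorname{Im}z|\le y$. Suppose that its only zeros in the strip are simple real zeros $\pm x_j$, $j\ge0$, with $x_j\ge d+\Delta$. Put

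$$h(z)=\frac{2\Delta S(\Delta)}{(z^2-\Delta^2)S(z)},$$

and let $\nu$ give to each pole of $h$ a mass equal to the residue. Then $\nu=\delta_\Delta-\delta_{-\Delta}+\nu_1$ with $\nu_1$ odd, and

$$\|\nu_1\|=4\Delta|S(\Delta)|\sum_{j\ge0}\frac1{(x_j^2-\Delta^2)\,|S'(x_j)|}. \tag{4}$$

Suppose also that (4) is finite and that $|S|$ is bounded below, both on the boundary of the strip and on a sequence of vertical segments which cross the strip and tend to infinity. Then the residue theorem gives

$$\int g\,d\nu=\frac1{2\pi i}\Big(\int_{\operatorname{Im}z=-y}-\int_{\operatorname{Im}z=y}\Big)g(z)h(z)\,dz \tag{5}$$

for every entire function $g$ which is bounded in the strip.

**Proof of Theorem 1**

For $b>0$ write $W=\sqrt{b^2-z^2}$ with $\operatorname{Re}W\ge0$. An even entire function of $W$ is an even entire function of $z$. For $z=x+iy$ and $y\neq0$, the number $(\operatorname{Re}W)^2$ is the positive root of $t^2-(b^2-x^2+y^2)t-x^2y^2$. This polynomial is negative at $t=y^2$ and nonnegative at $t=b^2+y^2$. Hence

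$$|y|\le\operatorname{Re}W\le\sqrt{b^2+y^2}. \tag{6}$$

For real $x$ with $|x|\ge b$ we write $\omega=\sqrt{x^2-b^2}$, so that $W=\pm i\omega$.

*Upper bound.* Take $b=d-\eta$ and $\tau=\ell-\ell^{-1/2}$, and define

$$E(z)=b\cosh\tau W-W\sinh\tau W-be^{-\tau b},\qquad k(z)=\frac{E(z)}{z^2}\Big(\frac{\sin(z/\ell)}{z/\ell}\Big)^2 .$$

Since $E$ is even and $E(0)=0$, the function $k$ is entire. We check the conditions of Lemma 2.

a) For $|x|\ge b$ we have $E(x)=b\cos\tau\omega+\omega\sin\tau\omega-be^{-\tau b}$ and $b^2+\omega^2=x^2$. Hence $|k^*(x)|\le1+e^{-\tau b}$.

b) For $|x|\le\eta$,

$$E(x)=\frac{x^2e^{\tau W}}{2(b+W)}+\Big[\frac{b+W}2e^{-\tau W}-be^{-\tau b}\Big].$$

The bracket is nonnegative, because $W\le b$ and $w\mapsto(b+w)e^{-\tau w}$ decreases on $[0,b]$ when $\tau b>1$. Since $\tau\eta\to0$, we have $\tau W=d\ell+o(1)$. So b) holds with $H_n=e^{d\ell}/(4d)$.

c) The functions $k$ and $k^*$ have exponential type at most $\tau'=\tau+2/\ell$ and are $O(|z|^{-2})$ in every horizontal strip. By the Paley–Wiener theorem their Fourier transforms vanish outside $[-\tau',\tau']$. For $|y|\ge\tau'/2$, (6) gives

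$$|k(z)|+|k^*(z)|\le C\ell^2|z|^{-2}\exp\big(\tau'\sqrt{d^2+y^2}\big)\le C\ell^2|z|^{-2}e^{\tau'|y|+d^2}.$$

For $|u|\le\tau'$ we move the Fourier integral to the line $|y|=(\tau'+|u|)/2$, on the side where $|e^{-iuz}|=e^{-|uy|}$. This yields

$$|\hat k(u)|+|\widehat{k^*}(u)|\le C\ell^2\exp\big((\tau'^2-u^2)/2\big).$$

Now $\varphi(u)=e^{-u^2/2}$ and $\tau'^2=\log n-2\sqrt\ell+O(1)$. So c) holds with $B_n=C\ell^{5/2}e^{-\sqrt\ell}\to0$.

Lemma 2 now gives the first assertion.

*Lower bound.* Take

$$\tau^2=\log n+\log\log n,\qquad b=d+\tau^{-2},\qquad \Delta=(1-\epsilon)r_n.$$

Then $\tau b=d\ell+o(1)$ and $b\ge d+\Delta$. Consider the even entire function

$$U(z)=W(b\sinh\tau W-W\cosh\tau W)=\frac W2\big((b-W)e^{\tau W}-(b+W)e^{-\tau W}\big).$$

We first locate its zeros. If $W\ne0$ and $U(z)=0$, then $g(t)=\sinh(Wt)$ solves

$$-g''=-W^2g,\qquad g(0)=0,\qquad g'(\tau)=b\,g(\tau).$$

This boundary value problem is self-adjoint, so $W^2$ is real.

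Suppose $W^2>0$. Since $\tau b>1$, the equation $b\tanh\tau W=W$ has exactly one positive root, and this root is smaller than $b$. It gives two real zeros $\pm\Delta_0$. To describe them, write $U(z)=p(q)$ with $q=z^2$, so that

$$p(q)=\frac{qW}{2(b+W)}e^{\tau W}-\frac{W(b+W)}2e^{-\tau W}.$$

Differentiation shows that $p'(q)=(1+o(1))e^{d\ell}/4$ uniformly for $0\le q\le\tau^{-2}$. As $p(0)=-b^2e^{-\tau b}$, it follows that $0<\Delta_0^2<\tau^{-2}$. Hence $S(z)=U(z)/(z^2-\Delta_0^2)$ is entire, and the mean value theorem gives

$$S(\Delta)=(1+o(1))\,e^{d\ell}/4. \tag{7}$$

Suppose $W^2\le0$. For $x\ge b$ we have

$$U(x)=-\omega x\,\sin\big(\tau\omega-\arctan(\omega/b)\big).$$

The argument of the sine increases strictly with $\omega$. So the remaining zeros are $\pm x_j$, $j\ge0$, where $x_j^2=b^2+\omega_j^2$ and $\tau\omega_j-\arctan(\omega_j/b)=j\pi$. In particular $\omega_j\ge j\pi/\tau$. Differentiation gives $|U'(x_j)|=\tau x_j^2-b$ for $j\ge1$, and twice this expression for $j=0$. Thus the zeros are simple and

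$$\sum_{j\ge0}\frac1{|U'(x_j)|}\le\frac1{\tau-1/b}\sum_{j\ge0}\frac1{b^2+(j\pi/\tau)^2}\le\frac1{\tau-1/b}\Big(\frac1{b^2}+\frac{\tau}{2b}\Big)=\frac{1+o(1)}{2d}.$$

Since $S'(x_j)=U'(x_j)/(x_j^2-\Delta_0^2)$, formulas (4) and (7) give

$$\|\nu_1\|\le(1+o(1))\,\frac{\Delta e^{d\ell}}{2d}=(1-\epsilon+o(1))\,\frac{2(1-\alpha)}{\alpha}.$$

So Lemma 3 applies with $V=(2-\epsilon)(1-\alpha)/\alpha$.

It remains to bound $\nu*f$. We use the strip with $y=\tau$. On its boundary $|b\pm W|$ and $|W|$ are of the order of $|z|$, and (6) gives $|U(z)|\ge c|z|^2e^{\tau^2}$. Since $\Delta S(\Delta)=O(1)$, we get

$$|h(x\pm i\tau)|\le \frac{Ce^{-\tau^2}}{1+x^2}.$$

For fixed $n$ we have $S(z)=\cos\tau z+o(1)$ as $|\operatorname{Re}z|\to\infty$ in the strip. Hence $|S|\ge\frac12$ on the remote vertical segments with $\operatorname{Re}z\in(\pi/\tau)\mathbb Z$, and (5) is valid.

We apply (5) to $g(z)=f(v-z)$. As $|f(v-x\mp i\tau)|=e^{\tau^2/2}f(v-x)$, we obtain

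$$|(\nu*f)(v)|\le Ce^{-\tau^2/2}\int\frac{f(v-x)}{1+x^2}\,dx\le\frac{Ce^{-\tau^2/2}}{1+v^2}.$$

Therefore $n\int(1+v^2)(\nu*f)^2\,dv\le Cne^{-\tau^2}=C/\log n\to0$. Lemma 3 gives the second assertion, uniformly over all estimators. Together the two assertions imply $R_n/r_n\to1$. □

For Theorem 2 we need an analogue of $\cosh(\tau\sqrt{b^2-z^2})$ in a strip. Let $b,y,\tau>0$ and $\kappa=\pi/(2y)$. For $|\operatorname{Im}z|\le y$ we now define $W$, up to its sign, and $F$ by

$$\cos W=\frac{\cosh\kappa z}{\cosh\kappa b},\qquad|\operatorname{Re}W|\le\frac\pi2,\qquad F(z)=\cosh\tau W. \tag{8}$$

**Lemma 4** *The function $F$ is even, real on the real line and holomorphic near the closed strip. Moreover:*

*a) $|F|\le e^{\pi\tau/2}$ in the strip, and $|F|\ge\sinh(\pi\tau/2)$ on its boundary.*

*b) $|F(x)|\le1$ for real $|x|\ge b$. For real $|x|\le b$,*

$$F(x)=\cosh\Big(\tau\arccos\frac{\cosh\kappa x}{\cosh\kappa b}\Big)\le F(0).$$

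*c) The zeros of $F$ in the strip are real and simple. They can be written as $\pm x_j$, $j\ge0$, with $x_j\ge\max(b,\,j\pi/(\kappa\tau))$ and $|F'(x_j)|\ge\kappa\tau$.*

*d) There are arbitrarily remote vertical segments across the strip on which $|F|\ge\frac12$.*

*Proof* The cosine maps $\{|\operatorname{Re}W|<\pi\}$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $W$ with $-W$. Hence $\cosh\tau W$ is a holomorphic function of $\zeta=\cos W$ on this domain. Further, $\operatorname{Re}\zeta$ has the sign of $\cos(\operatorname{Re}W)$.

The function $\zeta=\cosh\kappa z/\cosh\kappa b$ has positive real part in the open strip and real part zero on its boundary. So (8) defines a holomorphic function, and $|\operatorname{Re}W|=\pi/2$ on the boundary. This gives a).

For real $|x|\ge b$ we have $F(x)=\cos\tau\omega(x)$ with $\omega(x)=\operatorname{arcosh}(\cosh\kappa x/\cosh\kappa b)$. For $|x|\le b$ the number $W$ is real. This gives b).

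At a zero of $F$ we have $\zeta=\cosh((j+\frac12)\pi/\tau)>1$ for some $j\ge0$. In the strip this forces $z$ to be real with $|z|>b$. For $x>b$ we have $\omega(x)\le\kappa x$ and

$$\omega'(x)=\frac{\kappa\sinh\kappa x}{\sqrt{\sinh^2\kappa x-\sinh^2\kappa b}}\ge\kappa .$$

This proves c).

Finally, $F(z)=\cos\big(\tau(\kappa z-\log\cosh\kappa b)\big)+o(1)$ as $\operatorname{Re}z\to\infty$, uniformly in the strip. The cosine has modulus at least one wherever the real part of its argument is a multiple of $\pi$. This proves d). □

**Proof of Theorem 2**

Define $\tau$ by $e^{\pi\tau}=n(\log n)^{2\beta}$. Then $r_n=e^{-\pi\gamma\tau}$ and $\tau^{-2\beta}e^{\pi\tau}$ is of the order of $n$. The expression $\arccos(\cosh\kappa x/\cosh\kappa b)$ is a smooth function of $(x,b,y)$ near $(0,d,s)$, where it equals $\pi\gamma$.

*Upper bound.* Take $b=d-\eta$, $y=s$ and $k(z)=e^{-z^2}F(z)$. Condition a) of Lemma 2 follows from Lemma 4 b). Since $\tau\eta\to0$, condition b) holds with $H_n=\frac12e^{\pi\gamma\tau}$. This is $o(\sqrt n)$ because $\gamma<\frac12$.

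To check c), we apply Plancherel's theorem on the real line and on the lines $\operatorname{Im}z=\pm s$. Lemma 4 gives

$$\int|\hat k|^2\,du\le Ce^{2\pi\gamma\tau},\qquad\int|\hat k|^2e^{2s|u|}\,du\le Ce^{\pi\tau}.$$

Put $u_0=\pi\tau(1-2\gamma)/(4s)$. We use the first bound for $|u|\le u_0$ and the second for $|u|>u_0$. By Assumption C),

$$\int\Big|\frac{\hat k}{\varphi}\Big|^2du\le Ce^{2su_0+2\pi\gamma\tau}+Cu_0^{-2\beta}e^{\pi\tau}\le Ce^{\pi\tau(1+2\gamma)/2}+C\tau^{-2\beta}e^{\pi\tau}\le Cn .$$

The same bounds hold for $k^*$. Lemma 2 now gives $|\hat\theta_n-\theta|=O_P(r_n)$, and thus $R_n\le Cr_n$.

*Lower bound.* Take $b=d+1/\tau$, $y=s-1/\tau$, $S=F$ and $\Delta=c_0r_n$. Here $c_0\in(0,1)$ will be chosen last, and the constants $C$ below do not depend on it. We have $b\ge d+\Delta$, and Lemma 4 b) gives

$$0<\Delta F(\Delta)\le Cc_0 .$$

By (4) and Lemma 4 c),

$$\|\nu_1\|\le\frac{Cc_0}{\tau}\sum_{j\ge0}\frac1{1+(j/\tau)^2}\le Cc_0 .$$

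By Lemma 4 a), the functions $h_\pm(x)=h(x\pm iy)$ satisfy

$$|h_\pm(x)|\le \frac{Cc_0e^{-\pi\tau/2}}{1+x^2}.$$

Hence $J_\pm(u)=\int e^{iux}h_\pm(x)\,dx$ and their derivatives have $L^2$-norm at most $Cc_0e^{-\pi\tau/2}$.

By Lemma 4 d) we may apply (5) to $g(z)=e^{iuz}$. This yields

$$\Phi(u):=\int e^{iuv}(\nu*f)(v)\,dv=\frac1{2\pi i}\Big(e^{uy}\varphi(u)J_-(u)-e^{-uy}\varphi(u)J_+(u)\Big).$$

By Assumption C), the functions $e^{\pm uy}\varphi(u)$ and their derivatives are bounded by

$$C(1+|u|)^\beta e^{-|u|/\tau}\le C\tau^\beta .$$

Plancherel's theorem therefore gives

$$n\int(1+v^2)(\nu*f)(v)^2\,dv=\frac n{2\pi}\int\big(|\Phi|^2+|\Phi'|^2\big)\,du\le Cc_0^2\,n\,\tau^{2\beta}e^{-\pi\tau}\le Cc_0^2 .$$

We apply Lemma 3 with $V=(1-\alpha)/\alpha$. If $c_0$ is small enough, then $\|\nu_1\|\le V$, and for all large $n$ every estimator satisfies $\sup\Pr(|T_n-\theta|\ge c_0r_n)\ge\frac13$. Hence $R_n\ge c_0r_n$. □
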